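\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\CM}{\mathcal C_M}
\newcommand{\KR}{\mathcal K_R}
\newcommand{\W}{\mathcal W}
\newcommand{\Dm}{\mathcal D_m}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\mm}{\mathsf m}

\title{\textbf{Constrained mean-field Langevin dynamics without convexity: exponential convergence and the sharp time scale of propagation of chaos}}
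\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Wasserstein gradient flow of a smooth mean-field free energy on $\R^d$ under finitely many nonlinear constraints. We prove that, for almost every perturbation of the confining potential, every solution converges exponentially to a constrained equilibrium. Neither geodesic convexity nor smallness is needed. We give a necessary and sufficient condition for exponential convergence to a unique equilibrium, and it always holds for flat-convex energies with moment constraints. If the limit is stable, the associated $n$-particle system follows the flow with a squared error of exact order $t/n$, so propagation of chaos is not uniform in time. At times of order $n$ the empirical measure diffuses along the family of constrained equilibria, and we identify this diffusion. A feedback term in the multiplier restores a time-uniform bound of order $1/n$.
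\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}
This paper improves the long-time results of Aboubacrine Assadek \cite{AA}, which we first recall. They concern the equation
\begin{equation}\label{flow}
\partial_t\mu_t=\Delta\mu_t+\nabla\cdot\Big(\mu_t\big(\Dm H(\mu_t,\cdot)+\Dm E(\mu_t,\cdot)\lambda_t\big)\Big),
\end{equation}
where $\Dm$ is the intrinsic derivative and $\lambda_t$ keeps $\mu_t$ in $\CM:=\{\mu\in\mathcal P_2(\R^d):E(\mu)=M\}$. It is the gradient flow of $\cE:=H+\bH[\cdot|dx]$ on $\CM$. We allow $E$ to take values in $\R^k$. We set the temperature $\sigma^2$ to one, which amounts to dividing $H$ by $\sigma^2$ and rescaling time.

In \cite{AA}, exponential convergence is obtained in three situations: $\CM$ is geodesically convex and $\cE$ is strongly geodesically convex on it (Theorem 1.3 there); the interaction and the constraint are small compared with the convexity of the confinement (Theorem 1.7); or a constrained log-Sobolev inequality is assumed (Theorem 1.10). Under a smallness condition, Theorem 1.5 there states time-uniform propagation of chaos at the Fournier--Guillin rate $\delta_d(n)\ge n^{-1/2}$.

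Other convergence results concern special constraints. Eberle, Niethammer and Schlichting \cite{ENS} treat the first moment, for a non-convex potential without interaction. Mean and variance constraints are studied by Carlen and Gangbo \cite{CG}, and by Han \cite{Han} under a quantitative condition on the non-convexity. Chaintron and Lacker \cite{CL} consider constraint sets that are invariant under the unconstrained flow. Kalise, Moschen and Pavliotis \cite{KMP} analyse the Hessian under moment constraints on the torus, for the purpose of local stabilization.

Without constraints, exponential convergence is known under flat convexity \cite{Chizat,NWS} and near non-degenerate or stable equilibria \cite{Tamura,Cormier,MR}; see \cite{CJS} for degenerate ones. Sharp time-uniform propagation of chaos is known for exponentially stable dynamics \cite{DT,LLF,AL}. These last results do not apply to \eqref{flow}, because the conserved quantity $E$ creates neutral directions.

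Several of our tools come from earlier work. The comparison of a measure with its instantaneous Gibbs measure is used in \cite{ENS,Chizat,NWS}, and local nonlinear log-Sobolev inequalities in \cite{MR}. Genericity follows the classical transversality scheme \cite{Smale}. Linearization is used for long-time particle estimates in \cite{DT}. Diffusion along a manifold of equilibria appears in \cite{Katz} and, for the rotation symmetry of plane rotators, in \cite{BGP}. Feedback in the multiplier was proposed for sampling in \cite{LTL}, and our cap on the multiplier is the classical exact penalty of constrained optimization. Proposition~\ref{p:micro} adapts ideas of \cite{MRW,LLF}.

\subsection*{\underline{Main contributions}}
\begin{itemize}
\item\textbf{(C1)} The flow is globally well posed, with uniqueness, without uniform non-degeneracy of the constraint: see Theorem~\ref{T1}.
\item\textbf{(C2)} For nonlinear $H$ and $E$ of any size, every solution converges exponentially for almost every confining potential: see Theorem~\ref{T2}.
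\item\textbf{(C3)} We characterize the constrained log-Sobolev inequality on sublevel sets, and prove it for flat-convex energies with moment constraints: see Theorem~\ref{T3}.
\item\textbf{(C4)} The error of the particle system of \cite{AA} has exact order $t/n$, and we find its limit at times of order $n$: see Theorems~\ref{T4} and~\ref{T5}.
\item\textbf{(C5)} A corrected system approximates the same flow at rate $1/n$, uniformly in time: see Theorem~\ref{T6}.
\end{itemize}

\subsection*{\underline{Plan of the paper}}
Section~\ref{S1} states the assumptions and results. Sections~\ref{S2}, \ref{S3} and~\ref{S4} contain the estimates on equilibria, particles and entropies. Examples are given in Section~\ref{S5}, and the main theorems are proved in Section~\ref{S6}.

\section{Assumptions and main theorems}\label{S1}
We write $\mu(f)=\int f\,d\mu$, $\mm_p(\mu)=\mu(|x|^p)$, $w(x)=(1+|x|^2)^{1/2}$ and $\bar E=E-M$. Relative entropy and Fisher information are $\bH[\cdot|\cdot]$ and $\bI[\cdot|\cdot]$. The flat derivatives $F',F'',F'''$ of a functional are normalized to vanish when one space variable is $0$. They are then symmetric in the space variables, and $\Dm^jF=\nabla_{x_1}\cdots\nabla_{x_j}F^{(j)}$. We view $\Dm E$ as a $d\times k$ matrix. The multiplier in \eqref{flow} is $\lambda_t=\lambda_{\mu_t}$, where
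\[
\lambda_\mu:=G(\mu)^{-1}A(\mu),\qquad G(\mu):=\int(\Dm E)^\top\Dm E\,d\mu,\qquad A(\mu):=\int\big(\Delta E'-(\Dm E)^\top\Dm H\big)d\mu .
\]

\subsection*{\underline{Assumptions}}
The following three assumptions hold throughout.

\begin{assumption}[\texttt{Regularity}]\label{A1}
$H(\mu)=\mu(V)+F(\mu)$, where $\nabla^2V\in C_b^\infty$, $\nabla^2V\ge a>0$ and $\int e^{-V}=1$. The functionals $F$ and $E$ have continuous flat derivatives up to order three on $\mathcal P_1(\R^d)$. Moreover $\Dm F(\delta_0,\cdot)\in C_b^\infty$, and $\Dm E$, $\Dm^jE$, $\Dm^jF$ ($j=2,3$) are bounded in $C_b^\infty$ uniformly in $\mu$.
\end{assumption}

\begin{assumption}[\texttt{Confinement}]\label{A2}
$\int x\cdot\Dm H(\mu,x)\mu(dx)\ge a\,\mm_2(\mu)-C$ for all $\mu\in\mathcal P_2$.
\end{assumption}

\begin{assumption}[\texttt{Qualification}]\label{A3}
$\CM$ contains measures of finite entropy, and $G$ is invertible at each of them.
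\end{assumption}

\begin{remark}
No bound has to be small, and any smooth Lipschitz multi-well potential with bounded derivatives can be included in $F$. Assumption~\ref{A3} only says that the multiplier is defined. Apart from smoothness, Assumptions~\ref{A1} and~\ref{A2} follow from the hypotheses of the time-uniform part of \cite[Theorem 1.5]{AA}, read on all of $\mathcal P_2$: take $V=H'(\delta_0,\cdot)$ up to a constant. We do require more derivatives than \cite{AA}, and our constants are not explicit.
\end{remark}

Let $\mathcal X$ be the Banach space of Lipschitz functions vanishing at $0$, normed by the Lipschitz constant $[\cdot]$. For $\ell\in\R^k$ put $F_\ell=F+\ell\cdot E$ and
\[
\nu_\psi:=Z_\psi^{-1}e^{-V-\psi}dx,\qquad \Psi(\mu,\ell):=F_\ell'(\mu,\cdot)\in\mathcal X,\qquad \cJ(\mu,\ell):=\bI[\mu|\nu_{\Psi(\mu,\ell)}].
\]
Then $\cE=F+\bH[\cdot|\nu_0]$, and $\cI(\mu):=\cJ(\mu,\lambda_\mu)$ is the constrained Fisher information of \cite{AA}. When it is finite, integration by parts gives $\cJ(\mu,\ell)=\cJ(\mu,0)-2\ell\cdot A+\ell\cdot G\ell$, so $\lambda_\mu$ is the minimizer of $\cJ(\mu,\cdot)$. We set $\KR:=\CM\cap\{\cE\le R\}$.

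An \emph{equilibrium} is a measure $\mu\in\CM$ such that $\mu=\nu_{\Psi(\mu,\ell)}$ for some $\ell$. Necessarily $\ell=\lambda_\mu$. At an equilibrium we write $\bar h=h-\mu(h)$, $\phi=E'(\mu,\cdot)$ and, with the scalar product of $L^2(\mu)$,
\[
\mathsf Kh:=\int F_\ell''(\mu,\cdot,y)\bar h(y)\mu(dy),\qquad \mathsf T:=\{1,\phi_1,\dots,\phi_k\}^\perp,\qquad Q(h,g):=\langle h+\mathsf Kh,g\rangle\quad(h,g\in\mathsf T).
\]
The form $Q$ is the Hessian of the Lagrangian on the tangent space. The equilibrium is \emph{non-degenerate} if $Q$ has trivial kernel, and \emph{stable} if $Q$ is positive definite. Since $\mathsf K$ is Hilbert--Schmidt, stability means $Q(h,h)\ge c\|h\|_{L^2}^2$ on $\mathsf T$.

\subsection*{\underline{Analytical properties}}
A solution of \eqref{flow} is a $\W_2$-continuous weak solution along which $G$ is invertible. Initial data always lie in $\CM$ and have finite entropy.

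\begin{theorem}[\texttt{Well-posedness}]\label{T1}
Equation \eqref{flow} has a unique global solution. It stays in $\CM$, and for $s\le t$,
\begin{equation}\label{EDI}
\cE(\mu_t)+\int_s^t\cI(\mu_r)dr=\cE(\mu_s),\qquad \W_2(\mu_s,\mu_t)\le\int_s^t\sqrt{\cI(\mu_r)}\,dr.
\end{equation}
\end{theorem}

Fix $U_j\in C_b^\infty\cap\mathcal X$, $j\ge1$, with $\sum_j\|U_j\|_{C^p}<\infty$ for every $p$, such that no nonzero finite signed measure of mass zero annihilates all $U_j$. Arbitrarily small multiples of $\sin(q\cdot x)$ and $1-\cos(q\cdot x)$, $q\in\mathbb Q^d$, will do. Put $U_\xi=\sum_j\xi_jU_j$, and give $\xi\in(-1,1)^{\mathbb N}$ the uniform product law.

\begin{theorem}[\texttt{Exponential convergence without convexity}]\label{T2}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that all equilibria in $\KR$ are non-degenerate. Then there are finitely many, and every solution starting in $\KR$ converges to one of them, $\mu_\infty$, with
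\begin{equation}\label{expo}
\bH[\mu_t|\mu_\infty]+\W_2^2(\mu_t,\mu_\infty)+|\lambda_t-\lambda_{\mu_\infty}|^2+\cE(\mu_t)-\cE(\mu_\infty)\le Ce^{-\gamma t},\qquad\int_0^\infty\!\sqrt{\cI(\mu_t)}\,dt<\infty .
\end{equation}
The rate $\gamma>0$ depends on the solution only through $\mu_\infty$. The same bounds hold for any solution that converges to a non-degenerate equilibrium.
\item[(b)] For almost every $\xi$, all equilibria on $\CM$ of the energy $H(\mu)+\mu(U_\xi)$ are non-degenerate. Hence every solution of the corresponding flow satisfies \eqref{expo}.
\end{enumerate}
\end{theorem}

\begin{theorem}[\texttt{Necessary and sufficient condition}]\label{T3}
Let $R>\min_{\CM}\cE$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\KR$ contains exactly one equilibrium, and it is non-degenerate.
\item[(ii)] $\cE$ has a unique minimizer $\mu_\infty$ on $\CM$, and $2\rho_{LS}(\cE-\cE(\mu_\infty))\le\cI$ on $\KR$ for some $\rho_{LS}>0$.
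\item[(iii)] All solutions starting in $\KR$ converge in $\W_2$ to the same measure $\mu_\infty$, and for some $\rho_{LS}>0$ they all satisfy $\cE(\mu_t)-\cE(\mu_\infty)\le e^{-2\rho_{LS}t}(\cE(\mu_0)-\cE(\mu_\infty))$.
\end{enumerate}
In this case $\mu_\infty$ is stable. The conditions hold for every such $R$ in the \emph{convex case}, where $F$ is convex along linear interpolations and $E$ is affine.
\end{theorem}

In general, (ii) does not extend to all of $\CM$: see Example~\ref{ex3}.

\subsection*{\underline{Particle approximation}}
From now on, in all statements about particles, $\mu_0$ has moments of all orders, $\mu_t$ converges to a stable equilibrium $\mu_\infty$, and $L>\sup_t|\lambda_t|$. Convergence to a stable equilibrium is automatic under the conditions of Theorem~\ref{T3}.

The matrix $G$ may be singular at an empirical measure, so we cap the multiplier. For $\kappa\ge0$, let $\Lambda_\kappa(\mu)$ be the minimizer of least norm of
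\begin{equation}\label{cap}
q_\mu(\ell):=\tfrac12\ell\cdot G(\mu)\ell-\ell\cdot\big(A(\mu)+\kappa\bar E(\mu)\big)\quad\text{on }\{|\ell|\le L\}.
\end{equation}
With $\pi_t=\frac1n\sum_i\delta_{X^i_t}$ and $\lambda^n_t=\Lambda_\kappa(\pi_t)$, consider
\begin{equation}\label{part}
dX^i_t=\sqrt2\,dB^i_t-\Dm H(\pi_t,X^i_t)dt-\Dm E(\pi_t,X_t^i)\lambda^n_t\,dt,\qquad (X^i_0)_{i\le n}\sim\mu_0^{\otimes n}.
\end{equation}
The drift is Lipschitz plus bounded and measurable, so by Girsanov's theorem there is a solution, unique in law. Let $\mu^n_t$ be its law at time $t$. We call the cap \emph{inactive} when $G$ is invertible and $|G^{-1}(A+\kappa\bar E)|<L$. For $\kappa=0$, \eqref{part} is the system of \cite{AA} as long as the cap is inactive.

Put $|f|_{j,r}=\max_{|\alpha|\le j}\sup|\partial^\alpha f|/w^r$, and let $\mathbb S$ be the space of smooth $f$ with $|f|_{j,1}<\infty$ for all $j$. We measure the error by
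\[
\|\eta\|:=\sup\{|\eta(f)|:f\in\mathbb S,\ |f|_{d+2,1}\le1\},\qquad \mathsf e_n(t):=\EE\|\pi_t-\mu_t\|^2+\EE|\lambda^n_t-\lambda_t|^2 .
\]
We call $\mu_0$ \emph{regular} if $\mu_0=\nu_\psi$ with $|\psi(x)-\psi(y)|\le b(1+|x-y|)$ for some $b$.

\begin{theorem}[\texttt{Sharp propagation of chaos}]\label{T4}
Let $\kappa=0$. There are $C,c,t_0>0$ such that the following holds for all $n$ and $t$.
\begin{enumerate}
\item[(a)] $\mathsf e_n(t)\le C(1+t)/n$. The cap is inactive on $[0,t]$ with probability at least $1-C(1+t)^2/n^2$.
\item[(b)] If $\mu_0$ is regular, then $\W_2^2(\mu^n_t,\mu_t^{\otimes n})+\bH[\mu_t^n|\mu_t^{\otimes n}]\le C(1+t)$.
\item[(c)] If $t_0\le t\le cn$, then $\EE\|\pi_t-\mu_t\|^2\ge ct/n$ and $\W_2^2(\mu^n_t,\mu_t^{\otimes n})\ge ct$. This remains true however the system is modified after the cap first becomes active.
\end{enumerate}
\end{theorem}

\begin{remark}
By exchangeability, (b) bounds the squared $\W_2$ distance of a $q$-particle marginal to $\mu_t^{\otimes q}$ by $Cq(1+t)/n$, in every dimension. The time-uniform conclusion of \cite[Theorem 1.5]{AA} would give $\W_2^2(\mu^n_t,\mu_t^{\otimes n})\le Cn\delta_d(n)=o(n)$ for all $t$. By (c), it fails for every model considered here. The reason is that the multiplier does not cancel the martingale part of $E(\pi_t)$, so $\pi_t$ does not stay in $\CM$.
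\end{remark}

Let $O\ni M$ be a bounded convex open subset of $\R^k$. A \emph{stable branch} over $O$ is a $\W_1$-continuous family $(\mu^z)$, indexed by a neighbourhood of $\bar O$, such that $\mu^M=\mu_\infty$, $G(\mu^z)$ is invertible, $\mu^z$ is a stable equilibrium on $\mathcal C_z$, and $|\lambda_{\mu^z}|<L$.

\begin{theorem}[\texttt{Diffusion of the constraint}]\label{T5}
Let $\kappa=0$. A stable branch exists over every sufficiently small ball around $M$. Given any stable branch, let $\tau_O$ be the exit time of $E(\pi_t)$ from $O$. As $n\to\infty$, the process $(E(\pi_{n\theta\wedge\tau_O}))_{\theta\ge0}$ converges in law to the solution of
\begin{equation}\label{slow}
dz_\theta=\beta(\mu^{z_\theta})d\theta+\sqrt{2G(\mu^{z_\theta})}\,dW_\theta,\qquad z_0=M,\qquad\beta(\mu):=\int\operatorname{tr}\Dm^2E(\mu,x,x)\mu(dx),
\end{equation}
stopped on leaving $O$. Moreover, $\|\pi_t-\mu^{E(\pi_t)}\|$ at $t=n\theta\wedge\tau_O$ tends to $0$ in probability, locally uniformly in $\theta\in(0,\infty)$.
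\end{theorem}

\begin{theorem}[\texttt{Time-uniform propagation of chaos with feedback}]\label{T6}
Let $\kappa>0$. For every $p$ there is $C$ such that, for all $n$ and $t\le n^p$,
\begin{equation}\label{unif}
\mathsf e_n(t)\le C/n\qquad\text{and, if $\mu_0$ is regular,}\qquad \W_2^2(\mu^n_t,\mu_t^{\otimes n})+\bH[\mu_t^n|\mu_t^{\otimes n}]\le C.
\end{equation}
These bounds hold for all $t\ge0$ under the following condition, which is always satisfied in the convex case.
\begin{enumerate}
\item[(P)] $\mu_\infty$ is the unique minimizer of $\cE_L:=\cE+L|\bar E|$ on $\mathcal P_2$. It is also the only $\mu$ such that $\mu=\nu_{\Psi(\mu,\ell)}$ and $\ell\cdot\bar E(\mu)=L|\bar E(\mu)|$ for some $|\ell|\le L$.
\end{enumerate}
\end{theorem}

\section{Stationary states}\label{S2}
We say that $\nu$ satisfies LSI$(C)$ if $\bH[\cdot|\nu]\le C\,\bI[\cdot|\nu]$. We use the following facts from \cite{BGL}. A measure $e^{-U}$ with $\nabla^2U\ge a$ satisfies LSI$(1/2a)$. Adding a bounded function $g$ to $U$ multiplies the constant by at most $e^{\operatorname{osc}g}$. Finally, LSI$(C)$ passes to tensor powers and weak limits, and it implies a Poincar\'e inequality and $\W_2^2(\cdot,\nu)\le4C\,\bH[\cdot|\nu]$.

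\begin{proposition}[\texttt{Gibbs measures and compactness}]\label{p:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $|\psi(x)-\psi(y)|\le b(1+|x-y|)$, then $\nu_\psi$ satisfies LSI$(C_b)$.
\item[(b)] $\KR$ is bounded in $\mathcal P_2$ and $\W_1$-compact. On it, $G^{-1}$ is bounded and $\lambda_\mu$ is bounded and $\W_2$-Lipschitz.
\item[(c)] Let $(\mu_j,\ell_j)$ be bounded in $\mathcal P_2\times\R^k$ with $\cJ(\mu_j,\ell_j)\to0$. Along a subsequence, $\mu_j\to\mu$ in $\W_1$ and $\ell_j\to\ell$, where $\mu=\nu_{\Psi(\mu,\ell)}$, and $\cE(\mu_j)\to\cE(\mu)$.
\item[(d)] If $\mu=\nu_{\Psi(\mu,\ell)}$, then for every $\nu\in\mathcal P_2$,
\begin{equation}\label{breg}
(\cE+\ell\cdot E)(\nu)-(\cE+\ell\cdot E)(\mu)=\bH[\nu|\mu]+\big\{F_\ell(\nu)-F_\ell(\mu)-(\nu-\mu)(F'_\ell(\mu,\cdot))\big\}.
\end{equation}
The term in braces is $O(\W_1^2(\nu,\mu))$.
\end{enumerate}
\end{proposition}

\begin{proof}
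(a) Convolve $\psi$ with a Gaussian of variance $r^2$. The result differs from $\psi$ by at most $Cb(1+r)$, and its Hessian is bounded by $Cb(1+r)/r^2\le a/2$ for $r$ large.

(b) By Assumption~\ref{A1}, $E$ and the $\mathcal X$-valued maps $F',E'$ are $\W_1$-Lipschitz. The integrands of $G$ and $A$, and their gradients, have linear growth. Hence $G$ and $A$ are $\W_1$-continuous, and $\W_2$-Lipschitz on bounded sets.

Let $\mu^s$ be the image of $\mu$ under $x\mapsto sx$. Assumption~\ref{A2} gives $\frac d{ds}H(\mu^s)\ge as\,\mm_2(\mu)-C/s$. If $\mm_2(\mu)\ge1$, integrate from $\mm_2(\mu)^{-1/2}$ to $1$. Since $H$ is bounded on $\{\mm_2\le1\}$, we get $H\ge\frac a4\mm_2-C$. Comparison with a Gaussian then gives $\cE\ge\frac a8\mm_2-C$. Bounded sets of $\mathcal P_2$ are relatively $\W_1$-compact and $\cE$ is $\W_1$-lower semicontinuous, so $\KR$ is compact. Assumption~\ref{A3} gives the rest.

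(c) Extract a convergent subsequence. Then $\psi_j=\Psi(\mu_j,\ell_j)$ converges to $\Psi(\mu,\ell)$ in $\mathcal X$, and $\bH[\mu_j|\nu_{\psi_j}]\to0$ by (a). This identifies $\mu$. Convergence of $\cE$, and also (d), follow from $\bH[\nu|\nu_0]=\bH[\nu|\nu_\psi]-\nu(\psi)-\log Z_\psi$. The bound on the braces holds because $\Dm^2F_\ell$ is bounded.
\end{proof}

Equilibria correspond to the zeros of
\[
\Theta(\psi,\ell):=\big(\psi-\Psi(\nu_\psi,\ell),\ \bar E(\nu_\psi)\big),\qquad(\psi,\ell)\in\mathcal X\times\R^k.
\]

\begin{proposition}[\texttt{Linearized equilibrium equation}]\label{p:theta}
The map $\Theta$ is $C^1$. Its differential is a compact perturbation of the identity, and is symmetric for the scalar product $\operatorname{Cov}_{\nu_\psi}(h,h')+l\cdot l'$. At a zero of $\Theta$, it is invertible if and only if the equilibrium is non-degenerate. Elements of the kernel of $Q$ are Lipschitz.
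\end{proposition}

\begin{proof}
The map $\psi\mapsto\nu_\psi$ is $C^1$ into $L^1(w\,dx)$, with differential $h\mapsto-\bar h\nu_\psi$. By the bounds on second and third derivatives in Assumption~\ref{A1}, $\Theta$ is $C^1$ and
\[
D\Theta(h,l)=\big(h+\mathsf Kh-l\cdot\phi,\ -\operatorname{Cov}(\phi,h)\big),
\]
with $\mathsf K$ and $\phi$ taken at $(\nu_\psi,\ell)$. This is symmetric. The embedding $\mathcal X\subset L^2(\nu_\psi)$ is compact by Arzel\`a--Ascoli, and $\mathsf K:L^2\to\mathcal X$ is bounded, so $D\Theta-\mathrm{Id}$ is compact.

A function $h\in\mathsf T$ is in the kernel of $Q$ exactly when $h+\mathsf Kh-l\cdot\phi$ is constant for some $l$. Such an $h$ is Lipschitz, and $(h-h(0),l)\in\ker D\Theta$. Conversely, if $(h,l)\in\ker D\Theta$, then $\bar h\in\ker Q$. If $\bar h=0$, then $l\cdot\phi=0$, so $l=0$ because $G$ is invertible. The Fredholm alternative concludes.
\end{proof}

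\begin{proposition}[\texttt{Local constrained log-Sobolev inequality}]\label{p:local}
Let $\mu_*$ be a non-degenerate equilibrium. For $\mu\in\CM$ in a $\W_1$-ball around $\mu_*$,
\[
\bH[\mu|\mu_*]+|\cE(\mu)-\cE(\mu_*)|\le C\,\cI(\mu).
\]
\end{proposition}

\begin{proof}
Put $\psi=\Psi(\mu,\lambda_\mu)$. By continuity, $(\psi,\lambda_\mu)$ is close to the zero $(\psi_*,\lambda_{\mu_*})$ of $\Theta$. Since $E(\mu)=M$,
\[
\Theta(\psi,\lambda_\mu)=\big(\Psi(\mu,\lambda_\mu)-\Psi(\nu_\psi,\lambda_\mu),\ E(\nu_\psi)-E(\mu)\big).
\]
Its norm is at most $C\W_1(\mu,\nu_\psi)\le C\sqrt{\cI(\mu)}$, by Proposition~\ref{p:basic}(a). The inverse function theorem gives $[\psi-\psi_*]\le C\sqrt{\cI(\mu)}$. Hence $\bI[\mu|\mu_*]\le2\cI(\mu)+2[\psi-\psi_*]^2\le C\cI(\mu)$. Conclude with the LSI for $\mu_*$ and \eqref{breg}.
\end{proof}

\section{Particle approximation}\label{S3}
The drift in \eqref{part} is $-\nabla V+u_\kappa(\pi_t)$, where $u_\kappa(\mu):=-\Dm F(\mu,\cdot)-\Dm E(\mu,\cdot)\Lambda_\kappa(\mu)$. Every $C^j_b$ norm of $u_\kappa(\mu)$ is $O(1+\mm_1(\mu))$, and $\mm_1(\mu)\le C\|\mu\|$. On a set $\{\mm_2\le K\}$ we have $\|\mu-\nu\|\le C_K\W_1(\mu,\nu)^{1/2}$. By compactness, the two distances define the same topology there. Constants never depend on $n$ or $t$, and $\|\cdot\|_p$ is the norm of $L^p(\PP)$, $p\ge2$.

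\subsection*{\underline{Moments and random test functionals}}
\begin{proposition}[\texttt{Moments}]\label{p:mom}
For all $p$, $\EE\sup_{s\in[t,t+1]}|X^i_s|^p+\mm_p(\mu_t)\le C_p$. There is $K_0$ such that $\PP(\sup_{s\in[t,t+1]}\mm_2(\pi_s)>K_0)\le C_pn^{-p}$ for all $p$.
\end{proposition}

\begin{proof}
By Assumption~\ref{A2} and $|\lambda^n_t|\le L$, the process $Y=\mm_2(\pi)$ satisfies $dY\le(C_0-aY)dt+dN$ with $d\langle N\rangle=8n^{-1}Y\,dt$. It\^o's formula for $Y^p$ bounds all moments of $Y_t$. The drift $b$ of one particle satisfies $x\cdot b\le-\frac a2|x|^2+C(1+Y)$. It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality then give the first bound, and the same argument applies to $\mu_t$.

Finally, $Y_s\le Y_0+C_0/a+\int_0^se^{-a(s-r)}dN_r$. The supremum of this integral over $[t,t+1]$ and the difference $Y_0-\mm_2(\mu_0)$ are $O(n^{-1/2})$ in every $L^p$. Take $K_0=\mm_2(\mu_0)+C_0/a+2$.
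\end{proof}

\begin{proposition}[\texttt{Exchange of supremum and expectation}]\label{p:nuc}
Let $Z$ be a random linear form on $\mathbb S$ which is almost surely continuous for $|\cdot|_{1,d+2}$. Then
\[
\big\|\,\|Z\|\,\big\|_p\le C\sup\{\|Z(f)\|_p:f\in C_c^\infty,\ |f|_{1,d+2}\le1\}.
\]
\end{proposition}

\begin{proof}
Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{b\in\mathbb Z^d}\chi(\cdot-b)^2=1$. Expand $f\chi(\cdot-b)$ in a Fourier series of period $2\pi$. This gives $f=\sum_{b,q\in\mathbb Z^d}a_{bq}f_{bq}$ with $f_{bq}=\chi(x-b)e^{iq\cdot x}$. If $|f|_{d+2,1}\le1$, then $|a_{bq}|\le Cw(b)w(q)^{-d-2}$. Also $|f_{bq}|_{1,d+2}\le Cw(b)^{-d-2}w(q)$. The product of these bounds is summable. So the series converges for $|\cdot|_{1,d+2}$, and $\|Z\|\le C\sum w(b)w(q)^{-d-2}|Z(f_{bq})|$. Take $L^p$ norms.
\end{proof}

\subsection*{\underline{Linearization at the equilibrium}}
For $\kappa=0$ the linearized flow has neutral directions. We therefore linearize a flow with feedback and treat the difference as a source term. Let $\bar\kappa=\kappa$ if $\kappa>0$, and $\bar\kappa=1$ if $\kappa=0$.

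The maps $E,G,A$ and the $C^j_b$-valued maps $\Dm F,\Dm E$ have two flat derivatives. These are $O(w(y))$ and $O(w(y)w(y'))$ in the new variables, together with all their derivatives, uniformly on sets where $\mm_1$ is bounded. Hence these maps are $C^{1,1}$ for $\|\cdot\|$ on bounded sets. Choose $\delta_0$ so that, on the $2\delta_0$-neighbourhood of the orbit $\{\mu_t:t\le\infty\}$, $G^{-1}$ is bounded and the cap is inactive for both $\kappa$ and $\bar\kappa$. There $u_\kappa$ and $u_{\bar\kappa}$ are $C^{1,1}$.

Let $u_\infty=u_\kappa(\mu_\infty)$, and let $\mathsf D$ be the differential of $u_{\bar\kappa}$ at $\mu_\infty$. Define the vector measure
\[
\mathcal R(\pi,\rho):=(u_\kappa(\pi)-u_\infty)\pi-(u_\kappa(\rho)-u_\infty)\rho-\mathsf D(\pi-\rho)\,\mu_\infty .
\]

\begin{proposition}[\texttt{Remainder}]\label{p:rem}
Let $\rho$ be within $\delta_0$ of the orbit and let $\pi\in\mathcal P_2$. Put $y=\|\pi-\rho\|$ and $\epsilon=\|\rho-\mu_\infty\|$. Then
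\begin{gather}
|\Lambda_\kappa(\pi)-\Lambda_\kappa(\rho)|+\|u_\kappa(\pi)-u_\kappa(\rho)\|_{C_b^{d+2}}\le Cy,\label{lip}\\
\|\mathcal R(\pi,\rho)\|\le C(\epsilon+y)y+C\mathbf 1_{\kappa=0}|E(\pi)-E(\rho)|.\label{rem}
\end{gather}
\end{proposition}

\begin{proof}
Let $\eta=\pi-\rho$. We have \eqref{lip} and
\[
\|u_\kappa(\pi)-u_\kappa(\rho)-Du_\kappa(\mu_\infty)\eta\|_{C_b^{d+2}}\le C(\epsilon+y)y .
\]
Indeed, for $y\le\delta_0$ both follow from $C^{1,1}$ regularity, and for $y>\delta_0$ from the linear growth of $u_\kappa$. If $\kappa=0$, then $(\mathsf D-Du_0(\mu_\infty))\eta=-\Dm E\,G^{-1}\eta(\phi)$, with coefficients at $\mu_\infty$. Moreover $|\eta(\phi)|\le|E(\pi)-E(\rho)|+C(\epsilon+y)y$. It remains to write
\[
\mathcal R=(u_\kappa(\pi)-u_\infty)\eta+(u_\kappa(\pi)-u_\kappa(\rho))(\rho-\mu_\infty)+(u_\kappa(\pi)-u_\kappa(\rho)-\mathsf D\eta)\mu_\infty.\qedhere
\]
\end{proof}

Let $\cL=\Delta+(u_\infty-\nabla V)\cdot\nabla$. It is self-adjoint in $L^2(\mu_\infty)$ and has a spectral gap. Let $P_t=e^{t\cL}$ and
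\[
\mathcal Bf(y):=\int\mathsf D(\delta_y-\mu_\infty)\cdot\nabla f\,d\mu_\infty .
\]
The function $\mathcal Bf$ is centred, and integration by parts gives $|\mathcal Bf|_{j,1}\le C_j\|\bar f\|_{L^2(\mu_\infty)}$. So $\mathcal A=\cL+\mathcal B$ generates a semigroup $S_t$ on $L^2(\mu_\infty)$. It fixes constants and preserves the space $L^2_0$ of centred functions.

\begin{proposition}[\texttt{Decay of the linearized semigroup}]\label{p:semi}
For $j\ge0$ and $r\ge1$ there are $C,\gamma>0$ such that, for $f\in\mathbb S$,
\begin{equation}\label{semi}
|S_t\bar f|_{j,r}\le Ce^{-\gamma t}|f|_{j,r},\qquad|S_t\bar f|_{j+1,r}\le C\omega(t)|f|_{j,r},\qquad\omega(t):=t^{-1/2}e^{-\gamma t}.
\end{equation}
\end{proposition}

\begin{proof}
\texttt{Normal directions.} Near $\mu_\infty$,
\[
\int\big(\Delta+(u_{\bar\kappa}(\mu)-\nabla V)\cdot\nabla\big)E'(\mu,\cdot)\,d\mu=A-G\Lambda_{\bar\kappa}=-\bar\kappa\bar E(\mu).
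\]
Differentiate at $\mu_\infty$ in the direction $\delta_y-\mu_\infty$. The variation of $E'$ contributes nothing, since $\mu_\infty(\cL g)=0$ for $g\in\mathbb S$. We obtain $\mathcal A\bar\phi=-\bar\kappa\bar\phi$. Consequently the adjoint $S_t^*$ preserves $\mathsf T$.

\texttt{Tangent directions.} For $h\in L^2_0$ we have $\mathsf D(h\mu_\infty)=-\nabla(\mathsf Kh+l(h)\cdot\phi)$, where $l(h)=D\Lambda_{\bar\kappa}(\mu_\infty)(h\mu_\infty)$. Thus $\mathcal A^*h=\cL g$ with $g=h+\mathsf Kh+l(h)\cdot\phi$. Take $h_t=S_t^*h$ with $h$ in the dense subspace $\mathsf T\cap D(\cL)$ of $\mathsf T$. Since $\dot h_t\in\mathsf T$,
\[
\tfrac12\tfrac d{dt}Q(h_t,h_t)=\langle\cL g_t,g_t\rangle\le-c\|\bar g_t\|^2_{L^2}.
\]
Also $Q(h_t,h_t)=\langle\bar g_t,h_t\rangle$, so stability gives $\|\bar g_t\|_{L^2}^2\ge c\,Q(h_t,h_t)$. Hence $S_t^*$ decays exponentially on $\mathsf T$. On $L^2_0=\operatorname{span}\bar\phi\oplus\mathsf T$, the operator $S_1$ is block triangular, and both diagonal blocks have spectral radius less than one. Therefore $S_t$ decays exponentially on $L_0^2$.

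\texttt{Weighted norms.} We first prove \eqref{semi} for $P_t$. For $t\le1$ the derivatives of the stochastic flow are bounded, so $|P_tf|_{j,r}\le C|f|_{j,r}$. Since the drift is Lipschitz, the reverse Poincar\'e inequality $|\nabla P_tf|^2\le Ct^{-1}P_t(f^2)$ holds for $t\le1$ \cite[Theorem 4.7.2]{BGL}. Apply it to each term of
\[
\partial^\alpha P_tf=P_t\partial^\alpha f+\int_0^tP_{t-s}[\partial^\alpha,\cL]P_sf\,ds .
\]
The commutator has order at most $|\alpha|$ and bounded coefficients. So $|P_tf|_{j+1,r}\le Ct^{-1/2}|f|_{j,r}$ for $t\le1$.

Next, $\cL w^r\le-cw^r+C$, and the transition densities are positive and continuous. Under these two conditions Harris' theorem \cite{HM} gives $|P_t\bar f|_{0,r}\le Ce^{-\gamma t}|f|_{0,r}$. Iterating the smoothing estimate over the last unit of time gives \eqref{semi} for $P_t$.

Finally, $S_t\bar f=P_t\bar f+\int_0^tP_{t-s}\mathcal BS_s\bar f\,ds$, and the $L^2$ decay gives $|\mathcal BS_s\bar f|_{j,1}\le C_je^{-\gamma s}|f|_{0,r}$ for all $j$. This proves \eqref{semi} after decreasing $\gamma$. It also shows that $S_tf$ is a classical solution of $\partial_tg=\mathcal Ag$.
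\end{proof}

\subsection*{\underline{The fluctuation estimate}}
Put $\eta_t=\pi_t-\mu_t$, $y_t=\|\eta_t\|$, $\epsilon_t=\|\mu_t-\mu_\infty\|$ and $e_t=\mathbf 1_{\kappa=0}|\bar E(\pi_t)|$. Define, pathwise,
\begin{equation}\label{duh}
Z_t(f):=\eta_t(f)-\int_0^t\mathcal R(\pi_s,\mu_s)(\nabla S_{t-s}f)\,ds .
\end{equation}
By \eqref{semi} and the moment bounds, $Z_t$ is continuous for $|\cdot|_{1,d+2}$. It\^o's formula for $s\mapsto\eta_s(S_{t-s}f)$ gives
\[
Z_t(f)=\eta_0(S_t\bar f)+\frac{\sqrt2}n\sum_i\int_0^t\nabla S_{t-s}f(X^i_s)\cdot dB^i_s .
\]
The first term is an average of centred independent variables. The Marcinkiewicz--Zygmund and BDG inequalities, with \eqref{semi} and Proposition~\ref{p:mom}, give $\|Z_t(f)\|_p\le C_pn^{-1/2}|f|_{1,d+2}$. Propositions~\ref{p:nuc}--\ref{p:semi} now yield
\begin{equation}\label{main}
y_t\le\|Z_t\|+C_*\int_0^t\omega(t-s)\big(e_s+(\epsilon_s+y_s)y_s\big)ds,\qquad\big\|\,\|Z_t\|\,\big\|_p\le C_pn^{-1/2}.
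\end{equation}

Fix $\delta\le\delta_0$ with $4C_*\delta\int_0^\infty\omega\le1$. For bounded $v\ge0$ on $[0,T]$ and a constant $B$,
\begin{equation}\label{gron}
v_t\le B+C_*\int_0^t\omega(t-s)(\epsilon_s+\delta)v_s\,ds\ \text{ on }[0,T]\quad\Longrightarrow\quad\sup_{[0,T]}v\le CB,
\end{equation}
with $C$ independent of $T$. To see this, choose $t_1$ with $\epsilon_s\le\delta$ for $s\ge t_1$. The singular Gronwall lemma gives $v\le CB$ on $[0,t_1]$, and the part of the integral after $t_1$ is at most $\frac12\sup v$.

\begin{proposition}[\texttt{Estimate up to the exit time}]\label{p:exit}
Let $\tau=\inf\{t:y_t\ge\delta\}$ and $e^*_t=\sup_{s\le t\wedge\tau}e_s$. For every $p$,
\[
\|y_t\mathbf 1_{t<\tau}\|_2\le Cn^{-1/2}+C\|e_t^*\|_2,\qquad\PP(\tau\le t)\le C_p(1+t)n^{-p}+C\|e^*_t\|_4^4 .
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{main} and \eqref{gron} applied to $\|y_s\mathbf 1_{s<\tau}\|_2$.

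For $s\le\tau$ we have $y_s\le\|Z_s\|+v_s$, where $v_s=C_*\int_0^s\omega(s-r)(e_r+(\epsilon_r+\delta)y_r)dr$. Insert this bound in the definition of $v$, and use \eqref{gron} pathwise with H\"older's inequality. For $q>2$,
\[
\sup_{s\le t\wedge\tau}v_s\le Ce_t^*+C_q\Big(\int_0^t\|Z_s\|^qds\Big)^{1/q}.
\]
Hence this supremum exceeds $\delta/3$ with probability at most $C\|e_t^*\|_4^4+C_qtn^{-q/2}$.

Next, $\|\pi_s-\pi_r\|\le\frac Cn\sum_i|X^i_s-X^i_r|(w(X^i_s)+w(X_r^i))$, and $\|\mu_s-\mu_r\|\le C|s-r|^{1/2}$. So the oscillation of $y$ on an interval of length $1/n$ is $O(n^{-1/2})$ in every $L^q$. If $\tau\le t$, let $s$ be the last multiple of $1/n$ not exceeding $\tau$. Then one of $v_s$, $\|Z_s\|$ and the oscillation on $[s,s+1/n]$ is at least $\delta/3$. A union bound over the at most $nt+1$ values of $s$, with $q$ large, concludes.
\end{proof}

\subsection*{\underline{Approximation on bounded time windows}}
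A \emph{relaxed solution} is a $\W_1$-continuous curve in $\{\mm_2\le K_0\}$ that solves weakly
\begin{equation}\label{relax}
\partial_t\rho_t=\Delta\rho_t+\nabla\cdot\big(\rho_t(\Dm H(\rho_t,\cdot)+\Dm E(\rho_t,\cdot)\ell_t)\big),
\end{equation}
where $\ell$ is measurable and $\ell_t$ minimizes $q_{\rho_t}$ on $\{|\ell|\le L\}$ for almost every $t$.

\begin{proposition}[\texttt{Shadowing}]\label{p:shadow}
The relaxed solutions on $[0,T]$ form a compact set for uniform convergence. Given $T,\zeta,p$, there is $C$ such that for every $t$, with probability at least $1-Cn^{-p}$, some relaxed solution satisfies $\sup_{s\le T}\|\pi_{t+s}-\rho_s\|\le\zeta$.
\end{proposition}

\begin{proof}
Let $(f_j)$ be a sequentially dense family in $C_c^\infty$. Call a pair $(\rho,\ell)$ $J$-approximate if it has the properties of a relaxed solution, except that the time-integrated equation is only required for $f_1,\dots,f_J$, with error at most $1/J$.

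Take $J$-approximate pairs $(\rho^J,\ell^J)$ with $J\to\infty$. For $j\le J$, the function $\rho^J_s(f_j)$ is within $1/J$ of a $C_j$-Lipschitz function of $s$. Since $\{\mm_2\le K_0\}$ is compact, a subsequence satisfies $\rho^J\to\rho$ uniformly and $\ell^J\to\ell$ weakly-$*$. The limit solves \eqref{relax}. The convex functions $q_{\rho_s^J}$ converge uniformly on the ball. So for each $|\ell'|\le L$ and each interval $I$, the inequality $\int_Iq_{\rho^J_s}(\ell^J_s)ds\le\int_Iq_{\rho^J_s}(\ell')ds$ passes to the limit. Thus $\rho$ is a relaxed solution.

This proves compactness. It also shows that, for some $J$, every $J$-approximate curve is within $\zeta$ of a relaxed solution. For $(\pi_{t+\cdot},\lambda^n_{t+\cdot})$, the errors are $J$ martingales whose suprema are $O(n^{-1/2})$ in every $L^q$. Conclude with Proposition~\ref{p:mom}.
\end{proof}

\section{Constrained entropies}\label{S4}
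\subsection*{\underline{Macroscopic Lyapunov functionals}}
Let $\rho$ be a $\W_1$-continuous solution of \eqref{relax} with bounded second moments, for any bounded measurable $\ell$. The drift is Lipschitz in $x$, so $\rho_t$ is the law of the corresponding diffusion. It\^o's formula gives
\begin{equation}\label{dE}
\tfrac d{dt}E(\rho_t)=A(\rho_t)-G(\rho_t)\ell_t .
\end{equation}
If $\rho_0$ has finite entropy, then the Fisher information of $\rho_t$ is locally integrable in time, because the drift is in $L^2(\rho_t\,dt)$ \cite[Theorem 7.4.1]{BKRS}. Hence $\rho$ solves the continuity equation with the square-integrable velocity $-\nabla\log(\rho_t/\nu_{\Psi(\rho_t,\ell_t)})$. By \cite[Theorem 8.3.1 and Section 10.1.2]{AGS}, the curve and its entropy are absolutely continuous, and the chain rule applies:
\begin{equation}\label{dF}
\tfrac d{dt}\cE(\rho_t)=-\cJ(\rho_t,\ell_t)-\ell_t\cdot\tfrac d{dt}E(\rho_t),\qquad\W_2(\rho_s,\rho_t)\le\int_s^t\sqrt{\cJ(\rho_r,\ell_r)}\,dr.
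\end{equation}

\begin{proposition}[\texttt{Global attraction with feedback}]\label{p:attr}
Assume $\kappa>0$ and (P). For every $\zeta>0$ there is $T$ such that every relaxed solution on $[0,T]$ satisfies $\|\rho_T-\mu_\infty\|\le\zeta$.
\end{proposition}

\begin{proof}
By compactness and diagonal extraction, it suffices to show that a relaxed solution on $(-\infty,0]$ has $\rho_0=\mu_\infty$. The drift has bounded divergence, so $\frac d{dt}\|\rho\|_{L^2}^2\le-2\|\nabla\rho\|_{L^2}^2+C\|\rho\|_{L^2}^2$. Nash's inequality, applied on $[t-1,t]$ after approximating the initial law, bounds $\|\rho_t\|_{L^2(dx)}$ uniformly in $t$. Hence $\cE_L(\rho_t)$ is bounded.

Put $r_t=A+\kappa\bar E-G\ell_t$. Optimality in \eqref{cap} means $r_t\cdot\ell_t=L|r_t|$. By \eqref{dE}, $\frac d{dt}\bar E=r_t-\kappa\bar E$, so $\frac d{dt}|\bar E|\le|r_t|-\kappa|\bar E|$. With \eqref{dF},
\[
\tfrac d{dt}\cE_L(\rho_t)\le-\cJ(\rho_t,\ell_t)-\kappa\big(L|\bar E(\rho_t)|-\ell_t\cdot\bar E(\rho_t)\big).
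\]
Both dissipation terms are nonnegative and integrable, so they tend to $0$ along some $t_j\to-\infty$. By Proposition~\ref{p:basic}(c) and (P), $\cE_L(\rho_{t_j})\to\cE_L(\mu_\infty)$ along a subsequence. Thus $\cE_L(\rho_0)\le\min\cE_L$, and $\rho_0=\mu_\infty$.
\end{proof}

\subsection*{\underline{Microscopic entropy}}
\begin{proposition}[\texttt{From the weak norm to entropy}]\label{p:micro}
If $\mu_0$ is regular, then
\[
\W_2^2(\mu_t^n,\mu_t^{\otimes n})+\bH[\mu^n_t|\mu_t^{\otimes n}]\le Cn\sup_{s\le t}\EE y_s^2.
\]
\end{proposition}

\begin{proof}
We first show that $\mu_t$ satisfies LSI$(C)$ uniformly in $t$. Take a partition $0=t_0<\dots<t_N=t$ and put $\psi_j=\Psi(\mu_{t_j},\lambda_{t_j})$. By Proposition~\ref{p:basic}(b), \eqref{EDI} and \eqref{expo}, both $\max_j[\psi_j]$ and $\sum_j[\psi_j-\psi_{j-1}]$ are bounded independently of $t$ and of the partition.

Evolve $\mu_0$ with the drift $-\nabla(V+\psi_j)$ on $[t_j,t_{j+1})$. By reversibility on each interval, the law at time $t$ is $fe^{-V-\psi_N}$, where
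\[
f(x)=\EE\exp\Big(g(Y^x_t)+\sum_{j=1}^N(\psi_j-\psi_{j-1})(Y^x_{t-t_j})\Big),\qquad g=\log\mu_0+V+\psi_0 .
\]
Here $Y^x$ starts at $x$ and uses the same drifts in reverse order. Synchronous coupling and $\nabla^2V\ge a$ give $|Y^x_s-Y^{x'}_s|\le|x-x'|+2\max_j[\psi_j]/a$. Hence $|\log f(x)-\log f(x')|\le C(1+|x-x'|)$, and Proposition~\ref{p:basic}(a) applies. As the mesh tends to zero, these laws converge to $\mu_t$, which proves the claim.

Two Fokker--Planck solutions with drifts $b^1,b^2$ of linear growth and finite second moments satisfy, in time-integrated form,
\[
\tfrac d{dt}\bH[\rho^1_t|\rho^2_t]\le-\tfrac12\bI[\rho^1_t|\rho^2_t]+\tfrac12\rho_t^1(|b^1-b^2|^2);
\]
see \cite[Lemma 3.1]{LLF} and \cite{BRS}. Apply this to $\mu_t^n$ and $\mu_t^{\otimes n}$. By tensorization and \eqref{lip}, $\frac d{dt}\bH\le-c\bH+Cn\EE y_t^2$, and $\bH=0$ at time $0$. Gronwall's lemma and the transport inequality conclude.
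\end{proof}

\section{Examples and applications}\label{S5}
\subsection*{\underline{Moment constraints}}
\begin{example}[\texttt{Flat-convex energies}]\label{ex1}
Let $F(\mu)=\mu(U)+g(\mu(\varphi))$ and $E(\mu)=\mu(\phi)$, where $g$ is convex and $U,g,\varphi,\phi$ have gradients in $C_b^\infty$. Suppose that $1,\phi_1,\dots,\phi_k$ are real analytic and linearly independent. For $\ell\ne0$ the zero set of $\nabla(\ell\cdot\phi)$ is Lebesgue null, so $G$ is invertible at every density.

The values of $E$ on measures of finite free energy form a convex set whose closure contains $\phi(\R^d)$. Hence our assumptions hold for each $M$ in the interior $O_*$ of the convex hull of $\phi(\R^d)$. All six theorems apply, at every temperature and for multi-well $U$. By uniqueness and Proposition~\ref{p:theta}, the equilibrium depends continuously on $M$. So Theorem~\ref{T5} applies to every bounded convex open $O\ni M$ with $\bar O\subset O_*$, once $L$ is large, and $\beta=0$.
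\end{example}

\begin{example}[\texttt{No global constrained log-Sobolev inequality}]\label{ex3}
Take $d=k=1$, $F=0$ and $\phi(x)=\cos x+x/2$. Choose local minima $x_1,x_2$ of $\phi$ with $\phi(x_1)<M<\phi(x_2)$. Let $\chi_i$ be cut-off functions with small disjoint supports, equal to $1$ near $x_i$, and let $\rho_i^\ell\propto\chi_i^2e^{-V-\ell\phi}$. For large $\ell$, some mixture $\rho^\ell$ of $\rho_1^\ell$ and $\rho_2^\ell$ lies in $\CM$, and
\[
\cI(\rho^\ell)\le\cJ(\rho^\ell,\ell)\le4\max_i\frac{\int|\chi_i'|^2e^{-V-\ell\phi}}{\int\chi_i^2e^{-V-\ell\phi}}\longrightarrow0\qquad(\ell\to\infty).
\]
But $\rho^\ell$ concentrates on two points, so $\cE(\rho^\ell)\to\infty$. Thus the inequality assumed in \cite[Theorem 1.10]{AA} fails, although every solution converges exponentially to the unique equilibrium.
\end{example}

\subsection*{\underline{Interaction constraints}}
\begin{example}[\texttt{A prescribed pair energy}]
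Let $E(\mu)=\iint e^{-|x-y|^2}\mu(dx)\mu(dy)$ and $0<M<1$. Then $\CM$ contains a Gaussian. The function $e^{-|\cdot|^2}*\mu$ is analytic, positive and integrable, so its gradient vanishes only on a null set. Hence Assumption~\ref{A3} holds. Theorems~\ref{T1} and~\ref{T2}(b) apply to $F(\mu)=\mu(U)+\iint W(x-y)\mu(dx)\mu(dy)$ for all $U,W$ with gradients in $C_b^\infty$, whatever their sign and size.
\end{example}

\section{Proofs of the main theorems}\label{S6}
\begin{proof}[Proof of Theorem~\ref{T1}]
Let $R=\cE(\mu_0)$. By \eqref{dE} and \eqref{dF}, any solution conserves $E$, satisfies \eqref{EDI} and stays in $\KR$ while it exists.

By Proposition~\ref{p:basic}(b), we can choose a Lipschitz cut-off $\chi(\mu)$, depending on $\mm_2(\mu)^{1/2}$ and on the least eigenvalue of $G(\mu)$, which equals $1$ on a $\W_2$-neighbourhood of $\KR$ and makes $\chi(\mu)\lambda_\mu$ bounded and $\W_2$-Lipschitz on $\mathcal P_2$. With this multiplier the McKean--Vlasov equation has Lipschitz coefficients, hence a unique global solution. It solves \eqref{flow} while it is in that neighbourhood, so it remains in $\KR$ forever. Conversely, every solution of \eqref{flow} stays in $\KR$ and therefore solves the truncated equation.
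\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
\texttt{Convergence.} The equilibria in $\KR$ form a compact set, and they are isolated by Proposition~\ref{p:local}. So there are finitely many. By \eqref{EDI}, $\cI(\mu_{t_j})\to0$ along some $t_j\to\infty$. By Proposition~\ref{p:basic}(c), we may assume that $\mu_{t_j}$ converges to an equilibrium $\mu_\infty\in\KR$. Then $\varepsilon(t):=\cE(\mu_t)-\cE(\mu_\infty)$ decreases to $0$.

From here on we only use the non-degeneracy of $\mu_\infty$. In the ball of Proposition~\ref{p:local} we have $\gamma\varepsilon\le\cI=-\varepsilon'$, with $\gamma$ depending only on $\mu_\infty$. If the solution stays in this ball on $[s,t]$, then
\begin{equation}\label{length}
\W_2(\mu_s,\mu_t)\le\int_s^t\sqrt{\cI(\mu_r)}\,dr\le\int_s^t\frac{-\varepsilon'(r)}{\sqrt{\gamma\varepsilon(r)}}\,dr\le2\sqrt{\varepsilon(s)/\gamma},
\end{equation}
where the quotient is read as $0$ once $\varepsilon$ vanishes. Taking $s=t_j$ with $j$ large shows that the solution never leaves the ball after $t_j$. Hence $\varepsilon(t)\le Ce^{-\gamma t}$, and \eqref{length} bounds the length and $\W_2(\mu_t,\mu_\infty)$. The entropy bound follows from \eqref{breg}, and the multiplier bound from Proposition~\ref{p:basic}(b).

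\texttt{Transversality.} Adding $\mu(U_\xi)$ to $F$ preserves our assumptions, with a smaller $a$, and replaces $\Theta$ by $\Theta-(U_\xi,0)$. Let
\[
\mathcal Z:=\{(\psi,\ell,\xi):\Theta(\psi,\ell)=(U_\xi,0)\}.
\]
This set is closed. It is separable because, on it, $\psi=\Psi(\nu_\psi,\ell)+U_\xi$ is a continuous function of $(\nu_\psi,\ell,\xi)\in\mathcal P_1\times\R^k\times(-1,1)^{\mathbb N}$. So $\mathcal Z$ is Polish.

At a point of $\mathcal Z$, the operator $D\Theta$ is symmetric and Fredholm of index zero. Its range is therefore the orthogonal complement of its kernel. Suppose that $(h,l)\in\ker D\Theta$ is orthogonal to every $(U_j,0)$. Then $\bar h\nu_\psi$ annihilates all $U_j$, so $h=0$. Next $l\cdot\phi=0$, so $l=0$ by Assumption~\ref{A3}. The kernel has finite dimension. Hence, for some $J$, the range of $D\Theta$ and the vectors $(U_j,0)$, $j\le J$, span $\mathcal X\times\R^k$. Let $\mathcal Z_J$ be the open subset of $\mathcal Z$ where this holds. We have shown that $\mathcal Z=\bigcup_J\mathcal Z_J$.

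\texttt{Sard's theorem.} Fix $(\xi_j)_{j>J}$. By the implicit function theorem, the corresponding slice of $\mathcal Z_J$ is a second countable $C^1$ manifold of dimension $J$. Project it onto $(\xi_j)_{j\le J}$. The differential of this projection has kernel $\ker D\Theta\times\{0\}$, so its critical points are exactly the degenerate equilibria. The critical values of a $C^1$ map between manifolds of equal dimension form a null set.

The set of $\xi$ having a degenerate equilibrium in $\mathcal Z_J$ is the projection of a Borel subset of $\mathcal Z$, hence universally measurable. By Fubini's theorem it is null. Take the union over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
A minimizer exists by Proposition~\ref{p:basic}(b). By \eqref{EDI}, the solution starting from it is constant and has $\cI=0$. So every minimizer is an equilibrium.

(i)$\Rightarrow$(ii). The equilibrium is the unique minimizer. Near it, use Proposition~\ref{p:local}. On the rest of $\KR$, $\cI$ is bounded below by a positive constant, by Proposition~\ref{p:basic}(c), while $\cE\le R$.

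(ii)$\Rightarrow$(iii). Gronwall's lemma gives the decay of $\cE$. By \eqref{length} the solution converges, and its limit is the minimizer by lower semicontinuity.

(iii)$\Rightarrow$(i). Equilibria are stationary, so $\mu_\infty=\nu_{\psi_\infty}$ is the only one in $\KR$, and it is the minimizer. For $\mu_0\in\KR$,
\begin{equation}\label{tal}
\W_2(\mu_0,\mu_\infty)\le\sum_{j\ge0}\Big(\int_j^{j+1}\cI(\mu_t)dt\Big)^{1/2}\le C\sqrt{\cE(\mu_0)-\cE(\mu_\infty)}.
\end{equation}
Let $h\in\mathsf T$ be Lipschitz and nonzero. The covariance matrix of $\phi$ is invertible by Assumption~\ref{A3}. The implicit function theorem gives $l(s)=o(s)$ such that $\rho^s:=\nu_{\psi_\infty+sh+l(s)\cdot\phi}\in\CM$. By \eqref{breg},
\[
\cE(\rho^s)-\cE(\mu_\infty)=\tfrac12s^2Q(h,h)+o(s^2),\qquad\text{while}\qquad(\rho^s-\mu_\infty)(h)=-s\|h\|_{L^2}^2+o(s).
\]
Thus \eqref{tal} forces $Q(h,h)>0$. Lipschitz elements are dense in $\mathsf T$, so $Q\ge0$. The kernel of $Q$ consists of Lipschitz functions, so it is trivial. Hence $\mu_\infty$ is stable.

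In the convex case the braces in \eqref{breg} are nonnegative. Every equilibrium is then the unique minimizer, and $Q(h,h)\ge\|h\|^2_{L^2}$. So (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
While the cap is inactive, $A(\pi_t)=G(\pi_t)\lambda_t^n$. It\^o's formula then gives
\begin{equation}\label{ito}
dE(\pi_t)=\frac1n\beta(\pi_t)dt+dN_t,\qquad dN_t=\frac{\sqrt2}n\sum_i\Dm E(\pi_t,X^i_t)^\top dB^i_t,\qquad d\langle N\rangle_t=\frac2nG(\pi_t)dt.
\end{equation}
This holds up to the time $\tau$ of Proposition~\ref{p:exit}. The functions $\beta$ and $G$ are bounded, and $|\bar E(\pi_t)|\le Cy_t$.

\texttt{Upper bounds.} Put $\varepsilon=(1+t)/n$. Since $\|y_t\|_4\le C$, we may assume $\varepsilon\le1$. By \eqref{ito} and BDG, $\|e_t^*\|_4\le C\sqrt\varepsilon$. Proposition~\ref{p:exit} gives $\PP(\tau\le t)\le C\varepsilon^2$ and
\[
\EE y_t^2\le C\varepsilon+\|y_t\|_4^2\,\PP(\tau\le t)^{1/2}\le C\varepsilon .
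\]
With \eqref{lip}, this is (a). Proposition~\ref{p:micro} gives (b).

\texttt{Lower bounds.} For small $\varepsilon$ we have $\PP(\tau>t)\ge\frac12$, and $G\ge c$ before $\tau$. So $\|N_{t\wedge\tau}\|_2\ge c\sqrt{t/n}$. Also $\|N_{t\wedge\tau}\mathbf 1_{\tau\le t}\|_2\le\|N_{t\wedge\tau}\|_4\PP(\tau\le t)^{1/4}\le C\varepsilon$. Therefore
\[
\|\bar E(\pi_t)\mathbf 1_{\tau>t}\|_2\ge c\sqrt{t/n}-Cn^{-1/2}-C\varepsilon\ge c'\sqrt{t/n},
\]
provided $t$ is large and $t/n$ is small. This only involves the system before $\tau$, and it gives the first bound in (c).

Let $(X_t,\tilde X)$ be an optimal coupling of $\mu^n_t$ and $\mu_t^{\otimes n}$, and let $\tilde\pi$ be the empirical measure of $\tilde X$. Proposition~\ref{p:nuc} applied to $\tilde\pi-\mu_t$ gives $\|\bar E(\tilde\pi)\|_2\le Cn^{-1/2}$. Since $|E(\pi_t)-E(\tilde\pi)|\le Cn^{-1/2}|X_t-\tilde X|$, we obtain $\W_2(\mu_t^n,\mu_t^{\otimes n})\ge c\sqrt t-C$. This completes (c).
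\end{proof}

\begin{proof}[Proof of Theorem~\ref{T5}]
\texttt{The branch.} By Proposition~\ref{p:theta}, the equation $\Theta(\psi,\ell)=(0,z-M)$ has a locally unique $C^1$ solution for $z$ near $M$. Stability persists. Indeed, after multiplication by $\sqrt{\mu^z}$, the kernel $F_\ell''$ and the independent vectors $1,\phi_1,\dots,\phi_k$ depend continuously on $z$ in $L^2(dx\,dy)$ and $L^2(dx)$. Local uniqueness at each point also shows that any stable branch is Lipschitz in $z$, for $\|\cdot\|$ and $\W_1$, on a compact convex neighbourhood $O'$ of $\bar O$. Hence $\mathsf d(\mu):=\|\mu-\mu^{E(\mu)}\|$ is Lipschitz on $\{E\in O'\}$.

\texttt{Attraction to the branch.} We claim that there are $C_1\ge1$ and $\gamma_1,\delta_1>0$ with the following property. Every relaxed solution with $E(\rho_0)\in O'$ and $\mathsf d(\rho_0)\le\delta_1$ conserves $E$ and satisfies
\begin{equation}\label{orb}
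\mathsf d(\rho_t)\le C_1e^{-\gamma_1t}\mathsf d(\rho_0).
\end{equation}
By compactness, it suffices to treat $z=E(\rho_0)$ near a given $z_0\in O'$. Apply Propositions~\ref{p:rem} and~\ref{p:semi} with the constraint value $z_0$ and the constant orbit $\mu^{z_0}$. Their proofs then use only stability, invertibility of $G$ and $|\lambda|<L$ at $\mu^{z_0}$.

Let $v_t=\|\rho_t-\mu^z\|$, take $\delta'$ small, and take $z$ so close to $z_0$ that $\|\mu^z-\mu^{z_0}\|\le\delta'$. While $v_t\le\delta'$, the cap is inactive, and $E(\rho_t)=z$ by \eqref{dE}. The noiseless version of \eqref{duh} gives
\[
v_t\le Ce^{-\gamma t}v_0+C\delta'\int_0^t\omega(t-s)v_s\,ds .
\]
Multiply by $e^{\gamma t/2}$ and absorb the integral. We get $v_t\le2Ce^{-\gamma t/2}v_0$. For small $v_0$ the level $\delta'$ is never reached, which proves \eqref{orb}.

\texttt{The particles stay near the branch.} Fix $\theta_1>0$, a small $\zeta>0$, and $T$ with $C_1e^{-\gamma_1T}\le\frac14$. Choose $t_1$ with $\epsilon_{t_1}\le\zeta/2$. By Theorem~\ref{T4} and \eqref{ito}, with probability tending to one, the cap is inactive on $[0,t_1]$, $\tau_O>t_1$ and $\mathsf d(\pi_{t_1})\le\zeta$.

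Apply Proposition~\ref{p:shadow}, with $p=2$ and an accuracy much smaller than $\zeta$, to the windows $[t_1+jT,t_1+(j+1)T]$ that meet $[0,n\theta_1]$. There are at most $Cn$ of them, so all are shadowed with probability tending to one. By \eqref{orb} and induction, until $\tau_O$ we have $\mathsf d(\pi_t)\le\zeta$ at the ends of the windows and $\mathsf d(\pi_t)\le3C_1\zeta$ inside them. In particular the cap stays inactive. Since $\zeta$ is arbitrary, this proves the last assertion of the theorem.

\texttt{Identification of the limit.} Extend the coefficients of \eqref{slow} to $\R^k$ by composing with the projection onto $\bar O$. They are bounded, Lipschitz and uniformly elliptic. Let $z^n_\theta=E(\pi_{n\theta})$ until it leaves $O$ or the cap becomes active, and continue it as a solution of the extended equation.

By \eqref{ito}, $z^n$ is a continuous semimartingale whose drift and quadratic variation have bounded densities, so the sequence is tight. By the previous step, these densities differ from the coefficients of \eqref{slow} at $z^n_\theta$ by terms tending to $0$ in $L^1([0,\theta_1]\times\Omega)$. Also $z_0^n\to M$ in probability. Every limit point therefore solves the martingale problem for \eqref{slow}, which is well posed. Finally, an elliptic diffusion on $\partial O$ immediately crosses a supporting hyperplane. So stopping at the exit time from $O$ is almost surely continuous under the limit law, and the stopped processes converge.
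\end{proof}

\begin{proof}[Proof of Theorem~\ref{T6}]
Here $e_t=0$. Proposition~\ref{p:exit} gives $\EE y_t^2\le C/n+C_q((1+t)n^{-q})^{1/2}$ for every $q$. Taking $q=p+2$ and using \eqref{lip} and Proposition~\ref{p:micro} proves \eqref{unif} for $t\le n^p$.

Assume (P), and take $T$ from Proposition~\ref{p:attr} with $\zeta=\delta/4$, so large that $\epsilon_t\le\delta/4$ for $t\ge T$. For $t\ge T$, Proposition~\ref{p:shadow} on $[t-T,t]$ gives $\PP(y_t>\delta)\le Cn^{-2}$. For $t\le T$, Proposition~\ref{p:exit} gives the same bound. Hence, for all $t$,
\[
\|y_t^2\|_2\le\delta\|y_t\|_2+\|y_t\|_8^2\,\PP(y_t>\delta)^{1/4}\le\delta\|y_t\|_2+Cn^{-1/2}.
\]
Take $L^2$ norms in \eqref{main} and apply \eqref{gron}. We get $\sup_t\|y_t\|_2\le Cn^{-1/2}$, and \eqref{unif} follows for all $t$.

It remains to check (P) in the convex case. Let $(\mu,\ell)$ satisfy the two equations in (P), with $|\ell|\le L$. By \eqref{breg}, for every $\nu$,
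\[
\cE_L(\nu)\ge\cE(\nu)+\ell\cdot\bar E(\nu)\ge\cE(\mu)+\ell\cdot\bar E(\mu)+\bH[\nu|\mu]=\cE_L(\mu)+\bH[\nu|\mu].
\]
So $\mu$ is the unique minimizer of $\cE_L$. Since $(\mu_\infty,\lambda_{\mu_\infty})$ is such a pair, (P) holds.
\end{proof}

\end{document}
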